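# Optimal Sample Complexity of Rank-Based Causal Discovery for Post-Nonlinear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-nonlinear (PNL) models make it possible to infer causal orderings from observational data even though every variable is distorted by an unknown monotone map. Keropyan, Strieder and Drton proved that a rank-based routine finds a valid ordering with probability tending to one. Their theorem concerns a fixed number of variables, gives no rate, and assumes both identifiability and consistency of the regression estimators. We give a routine that needs no assumption on regression estimators and no moments or densities. For linear or additive polynomial inner functions and continuous noise supported on intervals, we show that identifiability alone implies a positive margin $\Delta$ and an exponentially small error probability. With $m$ variables of in-degree at most $s$, a sample of size of order $(s\log(em/s)+\log(1/\delta))/\Delta^2$ yields a valid ordering with probability $1-\delta$. We prove that this is minimax optimal in all four parameters, for sparse and dense graphs alike.

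## 1 INTRODUCTION

Many scientific questions ask which of several measured quantities act on which others. When interventions are not available, the answer must come from the joint distribution. It then matters whether this distribution determines the answer, and also how many observations are needed to find it.

Structural equation models express each variable through its direct causes and an independent noise term. Causal directions become identifiable once the equations are restricted, for instance to have additive noise (Peters et al., 2014). Post-nonlinear (PNL) models follow the additive noise by an unknown increasing function. They remain identifiable outside of special cases (Zhang and Hyvärinen, 2009).

Multivariate PNL models have been fitted by minimizing residual dependence (Uemura et al., 2022) and through triangular transport maps (Akbari et al., 2023). The work closest to ours is Keropyan et al. (2023), who estimate the equations by rank regression and remove sinks one at a time using the dependence measure HSIC. Their Theorem 3.1 states that the resulting ordering is valid with probability tending to one. It assumes linear inner functions, an identifiability condition (A), and consistency of the regression estimators. For the last hypothesis they list four further conditions under Gaussian noise and nine under general noise. In the bivariate case, Prakash et al. (2026) recently proposed a testing framework, but leave open the guarantees of the underlying test for PNL models.

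More is known when there is no outer transformation. Finite-sample or high-dimensional guarantees exist for causal additive models (Bühlmann et al., 2014) and for linear non-Gaussian models (Wang and Drton, 2020; Laplante et al., 2026). Gao et al. (2022) find the optimal sample size for linear Gaussian models with equal variances. These results use moment conditions and do not cover unknown transformations. We know of no earlier finite-sample bound or minimax rate for ordering PNL models.

We keep the sink recursion, but score each node by how well any PNL equation fits its conditional distribution function. This improves the theorem of Keropyan et al. (2023) in three ways.

1. Condition (A) suffices for an exponentially small error probability, also for additive polynomial inner functions. The hypothesis on the regression estimators is removed. The only requirement we add is that each noise distribution has an interval as its support.
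2. The bound is non-asymptotic. It allows exponentially many variables in sparse graphs and needs a sample linear in $m$ in dense graphs.
3. The sample size is minimax optimal up to a constant factor. In the statistical query model, a search that is exponential in the in-degree is unavoidable too.

Section 2 defines the goodness-of-fit criterion and establishes its two basic properties. Section 3 presents the ordering routine and the main theorem. Section 4 gives the lower bounds, and Section 5 concludes. Proofs are collected in the appendices.

## 2 PNL RANK REGRESSION

Fix a degree $a\ge1$ and a sparsity level $s\ge 1$. By an *additive polynomial* we mean a function
$$g(z)=\sum_{j}\sum_{r=1}^a\beta_{jr}z_j^r .$$
The case $a=1$ is the linear setting of the theorem of Keropyan et al. (2023). Their simulations use $a=2$ and $a=4$.

Consider a response $Y\in\mathbb R$ and a predictor $Z\in\mathbb R^d$. Suppose that $h(Y)=g(Z)+\varepsilon$, where $h$ is strictly increasing and $\varepsilon$ is independent of $Z$ with distribution function $F$. Then $\mathbb P(Y\le y\mid Z)=F(h(y)-g(Z))$. We therefore call
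$$K(y\mid z)=F(h(y)-g(z))$$
a *candidate* whenever $h:\mathbb R\to[-\infty,\infty]$ and $F:[-\infty,\infty]\to[0,1]$ are nondecreasing and $g$ is an additive polynomial in at most $s$ coordinates.

We check a candidate against complex exponentials. For $l=1,2,\dots$, let $\mathcal T_l$ be the set of vectors $t\in(l^{-1}\mathbb Z)^d$ with $\|t\|_\infty\le l$ and at most $3s$ nonzero entries. The *discrepancy* of $K$ is
$$D(K):=\sup_{y\in\mathbb R}\ \sup_{l\ge1}\ \max_{t\in\mathcal T_l}\ \frac1l\,\Big|\mathbb E\Big[\big(\mathbf 1\{Y\le y\}-K(y\mid Z)\big)e^{\mathrm i t^TZ}\Big]\Big|. \tag{1}$$
Its empirical version $\hat D(K)$ replaces the expectation by the average over $n$ independent observations. The statistic $\inf_K\hat D(K)$ depends on the responses only through their ranks.

Testing conditional moments against exponentials goes back to Bierens (1982). Andrews (1997) tests parametric conditional distribution functions in a similar way, and minimizing such a criterion is the minimum distance method (Wolfowitz, 1957; Yatracos, 1985). What has to be shown here is that the method still works when $F$ and $h$ are both unrestricted.

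### 2.1 Limits of Candidates

Even if no PNL equation holds exactly, a sequence of candidates might fit better and better. The following proposition describes the only way in which this can happen.

Let $I:=\{y:0<\mathbb P(Y\le y)<1\}$. We call $y_0\in I$ a *cut* if the event $\{Y\le y_0\}$ is independent of $Z$.

**Proposition 2.1.** *Suppose that $Y$ has a continuous distribution, and that so does $g(Z)$ for every nonzero additive polynomial $g$. Let $K_\nu$ be candidates with*
$$\mathbb E\big[(\mathbf 1\{Y\le y\}-K_\nu(y\mid Z))e^{\mathrm it^TZ}\big]\to0\quad\text{for all }y\in\mathbb R,\ t\in\mathbb Q^d. \tag{2}$$
*Then there is an additive polynomial $g$ with the following properties.*

1. *For every $y$, $\mathbb P(Y\le y\mid Z)$ is almost surely a nonincreasing function of $g(Z)$.*
2. *If there is no cut, then there is a nondecreasing $h:I\to\mathbb R$ such that $h(Y)$ has a continuous distribution and $h(Y)-g(Z)$ is independent of $Z$.*
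3. *If there is no cut and $(Z,Y)$ has connected support, then this $h$ is continuous and strictly increasing.*

Appendix A contains the proof.

### 2.2 Uniform Accuracy

Now let $X=(X^{(1)},\dots,X^{(m)})$ be any random vector, and let $s\le m$. We write $D_{k,A}$ and $\hat D_{k,A}$ for the discrepancies with response $X^{(k)}$ and predictor $X^{(A)}$, where $k\notin A$. Put
$$L:=sa+s\log(em/s).$$

**Theorem 2.1.** *There is a universal constant $C_0$ such that, if $\tau>0$ and $n\tau^2\ge C_0L$, then with probability at least $1-e^{-n\tau^2/32}$,*
$$|\hat D_{k,A}(K)-D_{k,A}(K)|\le2\tau$$
*for all $k$, all $A$ and all candidates $K$.*

We prove this in Appendix B. The functions $F$ and $h$ contribute nothing to $L$, because each $K(y\mid\cdot)$ is a mixture of indicators of sublevel sets of $g$. In particular, the same data can be used for fitting and for checking.

## 3 LEARNING PNL MODELS

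We observe $n$ independent copies of a vector $X$ that satisfies
$$X^{(k)}=f^{(k)}\Big(\sum_{j\in\mathbf{PA}_k}g_{kj}(X^{(j)})+\varepsilon^{(k)}\Big),\qquad k=1,\dots,m. \tag{3}$$
Throughout, a *PNL causal model* has the following ingredients.

- The parent sets $\mathbf{PA}_k$ define a directed acyclic graph $\mathcal G^0$, and $|\mathbf{PA}_k|\le s$. The choice $s=m$ imposes no restriction.
- Each $f^{(k)}:\mathbb R\to\mathbb R$ is continuous and strictly increasing.
- Each $g_{kj}$ is a nonzero polynomial of degree at most $a$ without constant term.
- The noise variables are independent. Each has a continuous distribution function, and its support is a bounded or unbounded interval.

Let $\Pi^0$ be the set of orderings in which every node comes after its parents. A set of nodes is *ancestral* if it contains the parents of all its members.

As in Peters et al. (2014) and Keropyan et al. (2023), we build the ordering from the end. For $k\in S$ define
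$$t(k,S):=\inf_K\hat D_{k,S\setminus\{k\}}(K).$$
Start with $S=\{1,\dots,m\}$. Let $\hat\pi(|S|)$ be a node that minimizes $t(k,S)$ over $k\in S$, delete it from $S$, and repeat. The last remaining node is $\hat\pi(1)$. The routine has no inputs besides the data, $s$ and $a$.

For identifiability, let $I_k:=\{y:0<\mathbb P(X^{(k)}\le y)<1\}$.

**(A)** *If $A\subseteq\{1,\dots,m\}\setminus\{k\}$ contains a child of $k$, then $h(X^{(k)})-g(X^{(A)})$ is not independent of $X^{(A)}$ for any continuous, strictly increasing $h:I_k\to\mathbb R$ and any additive polynomial $g$.*

For $a=1$ this is assumption (A) of Keropyan et al. (2023), since HSIC with Gaussian kernels is positive exactly under dependence. Remark 3.1 comments on the domain of $h$.

The assumption is qualitative. In its HSIC form, no positive lower bound can serve all $h$ and $g$ at once: with $g=0$ and $h(y)=\lambda y$, HSIC tends to zero as $\lambda\to0$. This is an obstacle because the fitted functions change with the sample. The discrepancy does not have this defect. Define the *margin*
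$$\Delta:=\min_{(S,k)}\ \inf_K D_{k,S\setminus\{k\}}(K),$$
where $S$ ranges over the ancestral sets and $k$ over the nodes of $S$ that have a child in $S$. If $\mathcal G^0$ has no edges, set $\Delta:=1$.

**Theorem 3.1.** *In every PNL causal model the following hold.*

1. *Assumption (A) implies $\Delta>0$.*
2. *If $\Delta>0$ and $n\ge100\,C_0L/\Delta^2$, then*
$$\mathbb P(\hat\pi\notin\Pi^0)\le\exp(-n\Delta^2/3200).$$

*In particular, under (A), almost surely $\hat\pi\in\Pi^0$ for all large $n$.*

The proof is given in Appendix C. It uses (A) only for sets with $|A|\le3s$, and it bounds $\Delta$ from below through marginal distributions of at most $3s+1$ variables. Thus the margin need not shrink as $m$ grows.

**Remark 3.1.** Keropyan et al. (2023) take $h$ to be defined on all of $\mathbb R$, which is the same thing for variables with full support. In general $h$ must be allowed to diverge at the ends of $I_k$, or (A) does not imply identifiability.

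To see this, let $(U,V)$ have density proportional to $e^{-u-v-uv}$ on $(0,\infty)^2$ (Arnold and Strauss, 1988). Set $X^{(1)}=\log(1+U)$ and $X^{(2)}=\log(1+V)$. Then $X^{(2)}=\log(1+\exp(-X^{(1)}+\varepsilon))$, where $\varepsilon=\log(V(1+U))$ is independent of $X^{(1)}$. By symmetry the reverse model holds as well. Yet no continuous, strictly increasing $h$ on $\mathbb R$ makes $h(X^{(1)})-\beta X^{(2)}$ independent of $X^{(2)}$. Indeed, given $X^{(2)}=x$ its support starts at $h(0)-\beta x$. Independence would force $\beta=0$, and hence independence of $U$ and $V$.

**Remark 3.2.** Only part 1 uses the interval supports. For $a=1$ they can be dropped there too, provided (A) is imposed for all nondecreasing $h$ for which $h(X^{(k)})$ has a continuous distribution. Appendix C covers this variant.

The infimum over functions can be replaced by a finite search. Fix an integer $J$, and let $y_j$ be the response of rank $\lceil jn/J\rceil$ for $j=1,\dots,J$. Put $y_{J+1}=\infty$. A *step candidate* has $h=-\infty$ below $y_1$, has $h=\eta_j\in\mathbb R$ on $[y_j,y_{j+1})$, and has $F=J^{-1}\sum_{r=1}^{J-1}\mathbf 1_{[u_r,\infty]}$ for some real $u_r$. Let $\hat\pi_J$ be the ordering obtained by using only step candidates and only levels $l\le J$.

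**Proposition 3.1.** *If $J\ge10/\Delta$, then part 2 of Theorem 3.1 also holds for $\hat\pi_J$. This ordering can be computed with $m^{O(s)}(nJ)^{O(sa+J)}$ arithmetic and trigonometric operations.*

Inverting the statistic gives a finite-sample confidence set for orderings. Wang et al. (2025) construct such sets by test inversion for models with additive errors.

**Corollary 3.1.** *Let $\lambda=2\sqrt{(C_0L+32\log(1/\delta))/n}$. Let $\hat\Pi$ consist of the orderings $\pi$ with $t(\pi(j),\{\pi(1),\dots,\pi(j)\})\le\lambda$ for all $j\ge2$. Whether or not (A) holds, with probability at least $1-\delta$ we have $\Pi^0\subseteq\hat\Pi$, with equality if $\Delta>2\lambda$.*

## 4 LOWER BOUNDS

Let $\mathcal P(m,s,\Delta_0)$ be the class of PNL causal models on $m$ nodes with in-degree at most $s$ and margin at least $\Delta_0$. Let $n^*$ be the least sample size at which some estimator returns a valid ordering with probability at least $1-\delta$ for every model in this class.

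We also consider *statistical query algorithms* with tolerance $\tau$ (Kearns, 1998). Such an algorithm adaptively submits functions $q:\mathbb R^m\to[-1,1]$. For each, it receives an arbitrary number within $\tau$ of $\mathbb E q(X)$.

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $a$, such that the following hold for all $m\ge6$, $2\le s\le m$, $0<\Delta_0\le c$ and $0<\delta\le1/8$.*

1. *The minimax sample size satisfies*
$$c\,\frac{s\log(em/s)+\log(1/\delta)}{\Delta_0^2}\ \le\ n^*\ \le\ C\,\frac{s\log(em/s)+\log(1/\delta)}{\Delta_0^2}.$$
2. *A statistical query algorithm with tolerance $\tau$ that returns a valid ordering with probability at least $3/4$ throughout $\mathcal P(m,s,\Delta_0)$ needs at least $\frac12\tau^2(em/s)^{cs}$ queries.*

The routine of Section 3 attains the upper bound without knowing $\Delta_0$ or $\delta$. The lower bounds, proved in Appendix D, use only linear equations with $f^{(k)}$ equal to the identity. So at a given margin, knowing the transformations would save no more than a constant factor.

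For fixed $a$, $\Delta_0$ and $\delta$, Proposition 3.1 reaches the optimal sample size with $m^{O(s)}$ operations. Part 2 is evidence that the exponent must grow linearly with $s$.

The construction hides an edge behind a small periodic ripple in a noise density. The ripple becomes visible only when all parents of the node are guessed together. This adapts the noisy parity problem (Blum et al., 1994; Kearns, 1998).

**Remark 4.1.** Some restriction on the test functions in (1) is necessary. If all measurable functions bounded by one are allowed, then the corresponding minimax sample size is infinite for all small $\Delta_0$, already for $m=6$ and $s=2$. We show this at the end of Appendix D.

## 5 CONCLUSION

For PNL models with additive polynomial inner functions and noise supported on intervals, a qualitative identifiability assumption already implies a positive margin. A minimum distance version of the sink recursion then recovers a causal ordering with exponentially small error probability, at the minimax optimal sample size.

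These guarantees concern the routine defined here, not the faster RankG and RankS procedures of Keropyan et al. (2023). Optimality is relative to the margin derived from (1), which, like HSIC with a fixed bandwidth, depends on the units of the predictors. We have not studied the routine numerically, and we leave open the optimal dependence on the degree $a$.

## A PROOF OF PROPOSITION 2.1

We use Helly's selection theorem: every sequence of nondecreasing, or of nonincreasing, functions with values in $[-\infty,\infty]$ has a pointwise convergent subsequence. We also use the following elementary fact. If monotone functions $\psi_\nu$ converge pointwise to $\psi$, if $z_\nu\to z$, and if $z$ is not one of the countably many discontinuities of $\psi$, then $\psi_\nu(z_\nu)\to\psi(z)$.

Write $K_\nu(y\mid z)=F_\nu(h_\nu(y)-g_\nu(z))$ and $G_y(Z)=\mathbb P(Y\le y\mid Z)$. Let $F_Y$ be the distribution function of $Y$.

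Suppose that $K_\nu(y\mid Z)$ converges almost surely along a subsequence. Then its limit is $G_y(Z)$. Indeed, by (2) and dominated convergence, the difference of the two is orthogonal to $e^{\mathrm it^TZ}$ for all rational $t$. By continuity this holds for all $t$, so the difference vanishes by uniqueness of Fourier transforms.

In particular, if $g_\nu=0$ infinitely often, then every $G_y$ is constant. Every point of $I$ is then a cut, and the proposition holds with $g=0$. Otherwise, rescale $F_\nu$, $h_\nu$ and $g_\nu$ so that the coefficient vector of $g_\nu$ has norm one. Pass to a subsequence along which these vectors converge, with limiting polynomial $g\neq0$. Then $g_\nu(Z)\to T:=g(Z)$, and $T$ has a continuous distribution.

**Lemma A.1.** *For every $y$, $G_y(Z)$ is almost surely a nonincreasing function of $T$, and $K_\nu(y\mid Z)\to G_y(Z)$ in probability.*

*Proof.* Every subsequence has a further subsequence along which the functions $u\mapsto F_\nu(h_\nu(y)-u)$ converge pointwise to a nonincreasing $\psi$. Almost surely $\psi$ is continuous at $T$, so $K_\nu(y\mid Z)\to\psi(T)$ along it. By the observation above, $\psi(T)=G_y(Z)$ almost surely. ∎

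**Lemma A.2.** *If there is no cut, then for all $y<y'$ in $I$ the values $h_\nu(y)$ and $h_\nu(y')$ are eventually finite, and $\limsup_\nu\,(h_\nu(y')-h_\nu(y))<\infty$.*

*Proof.* If $h_\nu(y)$ were infinite infinitely often, then $G_y$ would be constant and $y$ would be a cut.

Let $Z'$ be an independent copy of $Z$, and put
$$\gamma(y,y'):=\mathbb E\,\big(G_y(Z)-G_{y'}(Z')\big)_+ .$$
This function is continuous, because $\mathbb E|G_y(Z)-G_{y'}(Z)|=|F_Y(y)-F_Y(y')|$. For $y_0\in I$ we have $\gamma(y_0,y_0)>0$, because $y_0$ is not a cut. Hence there are $y<y_0<y'$ in $I$ with $\gamma(y,y')>0$.

Suppose that $h_\nu(y')-h_\nu(y)\to\infty$ along a subsequence. The sequences $g_\nu(Z)$ and $g_\nu(Z')$ converge. So for every outcome, $K_\nu(y\mid Z)\le K_\nu(y'\mid Z')$ eventually along this subsequence. Lemma A.1 then gives $\gamma(y,y')=0$, a contradiction.

Thus the increments of $h_\nu$ are eventually bounded on a neighborhood of each $y_0\in I$. Finitely many such neighborhoods cover any compact subinterval of $I$. ∎

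*Proof of Proposition 2.1.* Part 1 is contained in Lemma A.1.

For part 2, fix $y_*\in I$ and shift $h_\nu$ and $F_\nu$ so that $h_\nu(y_*)=0$. Along a subsequence, $h_\nu\to h$ and $F_\nu\to F$ pointwise on $\mathbb R$. By Lemma A.2, $h$ is finite on $I$. Since $T$ has no atoms,
$$G_y(Z)=F(h(y)-T)\quad\text{almost surely, for each }y\in I. \tag{4}$$
This remains true for the right-continuous version of $F$. Taking expectations gives $\inf F\le F_Y(y)\le\sup F$ for all $y\in I$. So $F$ is a distribution function.

Let $\eta$ have distribution function $F$ and be independent of $Z$. The variable $W:=T+\eta$ has a continuous distribution function $F_W$. By (4), for $y\in I$,
$$\mathbb P(W\le h(y)\mid Z)=G_y(Z),\qquad F_W(h(y))=F_Y(y). \tag{5}$$
Given $u\in(0,1)$, choose $y$ with $F_Y(y)=u$. Up to null sets, $\{F_Y(Y)\le u\}=\{Y\le y\}$ and $\{F_W(W)\le u\}=\{W\le h(y)\}$. Therefore $(Z,F_Y(Y))$ and $(Z,F_W(W))$ have the same law.

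For all but countably many $u$, the equation $F_W(w)=u$ has a unique solution $w(u)$. Almost surely $w(F_Y(Y))=h(Y)$ and $w(F_W(W))=W$. Hence $(Z,h(Y))$ has the law of $(Z,T+\eta)$, which proves part 2.

For part 3, note that the supports of $Y$ and $T$ are intervals. So $F_Y$ is strictly increasing on $I$, and by (5) so is $h$. Suppose that $h$ jumps at $y_0\in I$, and choose $w$ with $h(y_0-)<w<h(y_0+)$. By (5), $W$ gives no mass to $[h(y_0-),h(y_0+)]$, so $w$ is not in its support.

That support contains $\operatorname{supp}T+\operatorname{supp}\eta$. Thus, for each $e\in\operatorname{supp}\eta$, the interval $e+\operatorname{supp}T$ lies entirely on one side of $w$. Fix $t_0\in\operatorname{supp}T$. Up to null sets,
$$\{W\le h(y_0)\}=\{T+\eta<w\}=\{t_0+\eta<w\}.$$
This event is independent of $Z$. By (5), $y_0$ is a cut, contrary to assumption. ∎

## B PROOF OF THEOREM 2.1

Let $P$ be the law of $X$ and $P_n$ the empirical measure. For a set $B$ of $s$ coordinates, let $\mathcal H_B$ consist of the sets $\{g\le u\}$ and $\{g<u\}$. Here $g$ is an additive polynomial in the coordinates $B$, and $u\in[-\infty,\infty]$. These sets are halfspaces in $sa$ features, so $\mathcal H_B$ has VC dimension $O(sa)$. With frequencies in $\mathbb R^m$, define
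$$\Xi_{B,t}:=\sup_{H\in\mathcal H_B}\big|(P_n-P)(\mathbf 1_He^{\mathrm it^Tx})\big|,\qquad \Xi:=\sup_{l\ge1}\ \max_{t\in\mathcal T_l}\ \max_B\ \frac{\Xi_{B,t}}{l}.$$

**Lemma B.1.** *If $C_0$ is large enough and $n\tau^2\ge C_0L$, then $\mathbb P(\Xi>\tau)\le e^{-n\tau^2/32}$.*

*Proof.* A class of sets of VC dimension $v\ge1$ satisfies $\mathbb E\sup_H|P_n(H)-P(H)|\le C\sqrt{v/n}$ with a universal constant $C$ (Vershynin, 2018, Theorem 8.3.23). The positive and negative parts of $\cos(t^Tx)$ and $\sin(t^Tx)$ are mixtures of indicators of fixed sets. Intersecting with a fixed set does not increase the VC dimension. Hence $\mathbb E\,\Xi_{B,t}\le C'\sqrt{sa/n}$, which is at most $\tau/2$ when $C_0$ is large.

Changing one observation changes $\Xi_{B,t}$ by at most $2/n$. The bounded differences inequality therefore gives
$$\mathbb P(\Xi_{B,t}>l\tau)\le e^{-nl^2\tau^2/8}.$$

There are at most $(em/s)^s$ sets $B$. Every element of $\mathcal T_l$ is a sum of three $s$-sparse elements, so $|\mathcal T_l|\le(2el^2m/s)^{3s}$. The product of these two counts is at most $e^{4Ll^2}$. For $C_0\ge64$, a union bound yields
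$$\mathbb P(\Xi>\tau)\le\sum_{l\ge1}e^{-nl^2\tau^2/16}\le e^{-n\tau^2/32}.\qquad∎$$

*Proof of Theorem 2.1.* For every candidate and every $y$,
$$K(y\mid z)=\int_0^1\mathbf 1\{F(h(y)-g(z))>v\}\,dv .$$
As $F$ is nondecreasing, the sets in the integrand belong to some $\mathcal H_B$. So does $\{x:x_k\le y\}$. Hence $|\hat D_{k,A}(K)-D_{k,A}(K)|\le2\Xi$ for all $k$, $A$ and $K$, and Lemma B.1 applies. ∎

## C PROOF OF THEOREM 3.1

Let $h^{(k)}$ be the inverse of $f^{(k)}$, set to $-\infty$ below the range of $f^{(k)}$ and to $+\infty$ above it. Let $F_k$ be the distribution function of $\varepsilon^{(k)}$. The first lemma verifies the hypotheses of Proposition 2.1, and the second rules out cuts.

**Lemma C.1.** *The support of $X$ is connected, and $g(X)$ has a continuous distribution for every nonzero additive polynomial $g$.*

*Proof.* The noise vector is supported on a product of intervals, and $X$ is a continuous function of it. The support of $X$ is the closure of the image of this product, so it is connected.

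Among the nodes on which $g$ depends, let $j$ be the last in a causal ordering. Given the earlier variables, $X^{(j)}$ has a continuous distribution. A nonconstant polynomial takes each value only finitely often, so $g(X)$ has no atoms. ∎

**Lemma C.2.** *Let $j$ be a child of $k$, and let $A\not\ni k$ contain $\mathbf{PA}_k$, $j$ and $\mathbf{PA}_j\setminus\{k\}$. Put $Y=X^{(k)}$ and $Z=X^{(A)}$. Suppose that, for some additive polynomial $g$, every $\mathbb P(Y\le y\mid Z)$ is a nonincreasing function of $T=g(Z)$. Then there is no cut.*

*Proof.* Suppose that $y_0$ is a cut.

*Step 1: node $k$ has no parents.* Let $R=\sum_{i\in\mathbf{PA}_k}g_{ki}(X^{(i)})$. Conditioning on the parents shows that $F_k(h^{(k)}(y_0)-R)$ is almost surely equal to a constant in $(0,1)$. The support of $\varepsilon^{(k)}$ is an interval, so $F_k$ takes this value only once. Hence $R$ is constant, and Lemma C.1 gives $\mathbf{PA}_k=\emptyset$.

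Consequently $Z=\Gamma(Y,\varepsilon^{(-k)})$, where $\Gamma$ is the continuous map obtained by solving the other structural equations and the remaining noise vector $\varepsilon^{(-k)}$ is independent of $Y$. Let $Z^*=\Gamma(y_0,\varepsilon^{(-k)})$. This is the predictor under the intervention that sets $Y$ to $y_0$.

*Step 2: $Z^*$ has the law of $Z$.* For $\rho>0$ let
$$E_+=\{y_0<Y\le y_0+\rho\},\qquad E_-=\{y_0-\rho<Y\le y_0\}.$$
Both events have positive probability, since $y_0$ is interior to the support of $Y$. By continuity of $\Gamma$, the conditional laws of $Z$ given $E_+$ and given $E_-$ both converge weakly to the law of $Z^*$ as $\rho\to0$.

With respect to the law of $Z$, these conditional laws have densities $r_\pm(T)=\mathbb P(E_\pm\mid Z)/\mathbb P(E_\pm)$. Because $\mathbb P(Y\le y_0\mid Z)$ is constant, $r_+$ is nonincreasing and $r_-$ is nondecreasing. If $g=0$, both densities equal one and the claim follows.

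Otherwise, for every bounded, continuous, increasing function $u$, Chebyshev's association inequality gives
$$\mathbb E[u(T)\mid E_+]\le\mathbb E\,u(T)\le\mathbb E[u(T)\mid E_-].$$
Both outer terms converge to $\mathbb E\,u(g(Z^*))$, so $g(Z^*)$ has the law of $T$. Thus the law of $T$ given $E_+$ converges weakly to the law of $T$. The limit is continuous, so the distribution functions converge uniformly.

The total variation distance between the law of $Z$ given $E_+$ and the law of $Z$ is $\mathbb P(T\in H\mid E_+)-\mathbb P(T\in H)$, where $H=\{r_+>1\}$. Since $H$ is a half-line, empty, or all of $\mathbb R$, this distance tends to zero. Hence $Z^*$ has the law of $Z$.

*Step 3: contradiction.* The variable
$$h^{(j)}(X^{(j)})-\sum_{i\in\mathbf{PA}_j\setminus\{k\}}g_{ji}(X^{(i)})=g_{jk}(Y)+\varepsilon^{(j)} \tag{6}$$
is a function of $Z$. The same function of $Z^*$ equals $g_{jk}(y_0)+\varepsilon^{(j)}$. By Step 2, the two have the same law.

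The noise $\varepsilon^{(j)}$ is independent of $Y$, and its characteristic function is nonzero near the origin. So the characteristic function of $g_{jk}(Y)-g_{jk}(y_0)$ equals one near the origin. This makes $g_{jk}(Y)$ constant, contradicting Lemma C.1. ∎

*Proof of Theorem 3.1.* For part 1, suppose that $\Delta=0$. Then there are an ancestral set $S$, a node $k\in S$ with a child $j\in S$, and candidates with $D_{k,S\setminus\{k\}}(K_\nu)\to0$. After passing to a subsequence, all $K_\nu$ use the same set $B$ of at most $s$ coordinates. Put
$$A:=B\cup\mathbf{PA}_k\cup\{j\}\cup(\mathbf{PA}_j\setminus\{k\})\subseteq S\setminus\{k\}.$$
Since $|A|\le3s$, every rational vector supported on $A$ belongs to some $\mathcal T_l$. Hence (2) holds for $Y=X^{(k)}$ and $Z=X^{(A)}$.

By Lemma C.1, Proposition 2.1 applies. Its first part and Lemma C.2 show that there is no cut. Its second and third parts then contradict (A).

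For part 2, apply Lemma B.1 with $\tau=\Delta/10$, and work on the event $\{\Xi\le\tau\}$. On this event, $|\hat D-D|\le\Delta/5$ throughout. Suppose that the current set $S$ is ancestral.

If $k$ has no child in $S$, then $S\setminus\{k\}$ contains all parents of $k$ and none of its descendants. So $\varepsilon^{(k)}$ is independent of $X^{(S\setminus\{k\})}$. Equation (3) supplies a candidate $K_0$ equal to the conditional distribution function of $X^{(k)}$. It has discrepancy zero, so $t(k,S)\le\Delta/5$.

If $k$ has a child in $S$, then $t(k,S)\ge4\Delta/5$.

The routine therefore removes a sink of $S$, and the remaining set is again ancestral. By induction, $\hat\pi\in\Pi^0$. ∎

*Proof of Remark 3.2.* The second claim of Lemma C.1 does not use interval supports. For $a=1$, the variable (6) is $\beta Y+\varepsilon^{(j)}$ with $\beta\ne0$. The function $y\mapsto\mathbb E\arctan(\beta y+\varepsilon^{(j)})$ is strictly monotone. So the conditional means of $\arctan(\beta Y+\varepsilon^{(j)})$ given $Y\le y_0$ and given $Y>y_0$ differ, and no $y_0$ is a cut. Part 2 of Proposition 2.1 now contradicts the modified assumption. ∎

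*Proof of Proposition 3.1.* Work on the same event, and let $k$ be a sink of an ancestral set $S$. Each open interval into which $y_1,\dots,y_J$ divide the line has empirical mass at most $1/J$. Its probability is therefore at most $1/J+2\tau$.

Take the step candidate $K$ with the true inner function, with $\eta_j=h^{(k)}(y_j)$, and with $F_k(u_r)=r/J$. Discretizing $h^{(k)}$ changes $K_0(y\mid\cdot)$ by at most $1/J+2\tau$ in $L_1(P)$. Discretizing $F_k$ changes it by at most a further $1/J$. Hence $D(K)\le2/J+2\tau$, and the score of $k$ is at most $2/J+4\tau\le0.6\Delta$.

Omitting the levels $l>J$ lowers a discrepancy by at most $1/J$. So every non-sink has score at least $\Delta-2\tau-1/J\ge0.7\Delta$, and the induction proceeds as before.

For the operation count, fix the coordinates used by $g$. The values of a step candidate on the sample are determined by the signs of the fewer than $nJ^2$ linear forms $\eta_j-g(X_i)-u_r$, in fewer than $sa+2J$ parameters. Monotonicity of $h$ is determined by the signs of the forms $\eta_{j+1}-\eta_j$. These sign patterns are the faces of a hyperplane arrangement, and they can be listed in $(nJ)^{O(sa+J)}$ operations. Each is evaluated at $n$ values of $y$ and at $(mJ)^{O(s)}$ frequencies. There are at most $m^s$ coordinate sets, and the routine examines at most $m^2$ pairs $(k,S)$. ∎

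*Proof of Corollary 3.1.* By Theorem 2.1, $|\hat D-D|\le\lambda$ throughout with probability at least $1-\delta$. In a valid ordering, every initial segment is ancestral and ends in one of its sinks. So all its statistics are at most $\lambda$.

In an invalid ordering, take the longest initial segment whose last node has a child within the segment. All later nodes were sinks of their own segments, so this segment is ancestral. Its statistic is at least $\Delta-\lambda$, which exceeds $\lambda$ if $\Delta>2\lambda$. ∎

## D PROOF OF THEOREM 4.1

We begin with a model on two nodes. Let $V$ be uniform on $[0,1]$, and let $U=V+\zeta$ with $\zeta$ independent and uniform on $[0,2\pi]$.

**Lemma D.1.** *This model has a margin $c_0\in(0,1]$ that depends only on $a$.*

*Proof.* The law of $V$ given $U=u$ is the same for all $u\in(1,2\pi)$. If $h(V)-g(U)$ were independent of $U$, then $g$ would be constant on this interval, and therefore everywhere. Then $V$ and $U$ would be independent, which is false. So (A) holds, and Theorem 3.1 applies. With a single predictor, neither the candidates nor the frequencies depend on $s$. ∎

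Name the $m$ variables $V_1,U_1,V_2,U_2,W_1,\dots,W_{m-4}$. Let $\sigma$ be a large multiple of $2\pi$, and let $0<b\le c_0/2$.

The *reference law* $Q$ is defined as follows. The variables $V_1,V_2$ are uniform on $[0,\sigma]$, the variables $\zeta_1,\zeta_2,W_1,\dots,W_{m-4}$ are uniform on $[0,2\pi]$, and all of these are independent. We set $U_\alpha=V_\alpha/\sigma+\zeta_\alpha$ for $\alpha=1,2$.

Let $r=\min\{s-1,\lfloor(m-4)/2\rfloor\}\ge1$. For each $B\subseteq\{1,\dots,m-4\}$ of size $r$, the model $P_{1,B}$ keeps all equations of $Q$ except the one for $V_2$, which becomes
$$V_2=R+\varepsilon,\qquad R:=U_1+\sum_{j\in B}W_j .$$
Here $\varepsilon$ has density $(1+b\cos x)/\sigma$ on $[0,\sigma]$. The model $P_{2,B}$ is obtained by exchanging the pairs $(V_1,U_1)$ and $(V_2,U_2)$.

These are PNL causal models of in-degree at most $s$. The first contains the path $V_1\to U_1\to V_2$, and the second contains the path $V_2\to U_2\to V_1$. So any valid ordering for $P_{\alpha,B}$ reveals $\alpha$.

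Let $N=\binom{m-4}{r}$ be the number of sets $B$. We have $r\ge s/7$ and $(m-4)/r\ge\max\{2,m/(3s)\}$. Therefore, with a universal $c_1>0$,
$$\log N\ge r\log\frac{m-4}{r}\ge c_1\,s\log(em/s). \tag{7}$$

Put $\psi_{1,B}=\cos(V_2-R)$, and define $\psi_{2,B}$ symmetrically. Let $Q_{\alpha,B}$ have density $1+b\psi_{\alpha,B}$ with respect to $Q$. Integrating first over a suitable $W_j$ shows that
$$\mathbb E_Q\psi_{\alpha,B}=0,\qquad \mathbb E_Q[\psi_{\alpha,B}\psi_{\alpha,B'}]=\tfrac12\mathbf 1\{B=B'\}. \tag{8}$$

The laws $P_{1,B}$ and $Q_{1,B}$ differ only in the conditional density of $V_2$ given $(V_1,U_1,W)$. In both cases it is $(1+b\cos(v-R))/\sigma$, on $[R,R+\sigma]$ and on $[0,\sigma]$ respectively. Since $0\le R\le8s$,
$$\operatorname{TV}(P_{\alpha,B},Q_{\alpha,B})\le16s/\sigma. \tag{9}$$

**Lemma D.2.** *For all sufficiently large $\sigma$, every $P_{\alpha,B}$ has margin at least $b/13$.*

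*Proof.* By symmetry let $\alpha=1$. By (9), computing a discrepancy under $Q_{1,B}$ instead of $P_{1,B}$ changes it by at most $32s/\sigma$. Fix an ancestral set $S$, a node $k\in S$ with a child in $S$, and a candidate $K$.

*Case 1: $X^{(k)}$ is $V_1$ or $V_2$.* Call this variable $V$, and call its only child $U$. Use only frequencies supported on the coordinate $U$. Under $Q$, the other coordinates are independent of $(V,U)$.

Averaging $K$ over these coordinates replaces $F$ by $z\mapsto\mathbb E F(z-g')$, where $g'$ is the part of $g$ that does not involve $U$. The result is a candidate with the single predictor $U$. The scale $\sigma$ of $V$ can be absorbed into $h$. By Lemma D.1, the discrepancy under $Q$ is at least $c_0$. Under $Q_{1,B}$ it is therefore at least $c_0-b\ge b$.

*Case 2: $Y=X^{(k)}$ is $U_1$ or some $W_j$ with $j\in B$.* Then $S$ contains $V_2$ and all its parents. The function
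$$\phi:=e^{\mathrm i(V_2-R+Y)}$$
does not involve $Y$, and its frequency belongs to $\mathcal T_1$. Let $\xi=\mathbf 1\{Y\le\pi\}-K(\pi\mid X^{(S\setminus\{k\})})$. Expanding the cosine gives
$$\mathbb E_{Q_{1,B}}[\xi\phi]=\mathbb E_Q[\xi\phi]+\frac b2\,\mathbb E_Q[\xi\phi^2e^{-\mathrm iY}]+\frac b2\,\mathbb E_Q[\xi e^{\mathrm iY}]. \tag{10}$$

In the first two expectations, fix all coordinates except $V_2=v$. As a function of $v$, the candidate is a mixture of indicators of sublevel sets of a polynomial of degree at most $a$. Each such set is a union of at most $a$ intervals.

The density of $(V_2,U_2)$ under $Q$ equals $1/(2\pi\sigma)$ on a set whose $v$-sections are intervals, and $U_2$ ranges over $[0,2\pi+1]$. The integrals of $e^{\mathrm iv}$ and $e^{2\mathrm iv}$ over any interval have modulus at most $2$. So each of the first two expectations has modulus at most $3(a+1)/\sigma$, uniformly in $K$.

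For the third expectation, note that under $Q$, given all other coordinates, $Y$ is uniform on $[z,z+2\pi]$. Here $z=V_1/\sigma\in[0,1]$ if $Y=U_1$, and $z=0$ otherwise. The conditional mean of $e^{\mathrm iY}$ is zero, so the candidate drops out, and
$$\operatorname{Im}\mathbb E_Q[\xi e^{\mathrm iY}]=\mathbb E_Q\,\frac1{2\pi}\int_z^\pi\sin y\,dy=\mathbb E_Q\,\frac{1+\cos z}{2\pi}\ge\frac1{2\pi}.$$
By (10), the discrepancy is at least $b/(4\pi)-6(a+1)/\sigma$. Since $4\pi<13$, the lemma follows. ∎

*Proof of Theorem 4.1.* The upper bound on $n^*$ follows from part 2 of Theorem 3.1, because $L\le(a+1)s\log(em/s)$.

For the lower bounds, assume $\Delta_0\le c_0/26$ and take $b=13\Delta_0\le1/2$. By Lemma D.2, all $P_{\alpha,B}$ lie in $\mathcal P(m,s,\Delta_0)$ once $\sigma$ is large.

*Sample size.* Suppose that an estimator based on $n$ observations has error probability at most $\delta$ on the class. It yields a test for $\alpha$. By (9), this test errs with probability at most $\delta+16ns/\sigma$ under each $Q_{\alpha,B}^{\otimes n}$. The divergence bounds below do not depend on $\sigma$, so we may let $\sigma\to\infty$.

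Let $M_\alpha=N^{-1}\sum_BQ_{\alpha,B}^{\otimes n}$. By (8), for both values of $\alpha$,
$$\chi^2(M_\alpha\,\|\,Q^{\otimes n})=\frac{(1+b^2/2)^n-1}{N}.$$
We have $\operatorname{TV}\le\frac12\sqrt{\chi^2}$. By the triangle inequality, the square root of the displayed quantity is at least $\operatorname{TV}(M_1,M_2)$, and hence at least $1-2\delta\ge3/4$. It follows that
$$nb^2/2\ge\log(1+N/2)\ge\tfrac12\log N. \tag{11}$$

Next, fix one set $B$. Then
$$\operatorname{KL}(Q_{1,B}\,\|\,Q_{2,B})\le\chi^2(Q_{1,B}\,\|\,Q_{2,B})\le\frac{4b^2}{1-b}\le8b^2 .$$
The two error probabilities of any test between laws $P$ and $P'$ sum to at least $\frac12e^{-\operatorname{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6). Hence $2\delta\ge\frac12e^{-8nb^2}$, and for $\delta\le1/8$ this gives
$$8nb^2\ge\log\frac1{4\delta}\ge\tfrac13\log\frac1\delta. \tag{12}$$
Together, (7), (11) and (12) prove part 1.

*Statistical queries.* Take $\sigma$ so large that also $32s/\sigma\le\tau/2$. Let the oracle answer a query $q$ with $\mathbb E_Qq$ whenever this answer is admissible. By (9), it can be inadmissible for $P_{\alpha,B}$ only if $b\,|\mathbb E_Q[q\psi_{\alpha,B}]|>\tau/2$.

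By (8) and Bessel's inequality, $\sum_B(\mathbb E_Q[q\psi_{\alpha,B}])^2\le1/2$. So for each query and each $\alpha$, the answer is inadmissible for at most $2b^2/\tau^2\le1/(2\tau^2)$ sets $B$.

Draw $(\alpha,B)$ uniformly, and suppose that the algorithm makes at most $M$ queries. The run in which every answer is $\mathbb E_Qq$ is independent of $(\alpha,B)$. It therefore returns a valid ordering with probability at most $1/2$. It differs from the actual run with probability at most $M/(2\tau^2N)$. Success with probability $3/4$ thus requires $M\ge\tau^2N/2$, and (7) proves part 2. ∎

*Proof of Remark 4.1.* Fix $B=\{1\}$ and an arbitrary integer $N$. For $j=1,\dots,N$, use the equation $V_2=R/j+\varepsilon$, where $\varepsilon$ has density $(1+b\cos jx)/\sigma$ on $[0,\sigma]$. Use also the models with the two pairs exchanged.

The perturbations $\cos(jV_2-R)$ satisfy (8) with $j$ in place of $B$, and (9) is unchanged. Lemma D.2 holds with the same proof, using the test function $\phi=e^{\mathrm i(jV_2-R+Y)}$, which now has full weight. So (11) holds for every $N$, and no finite $n$ suffices. ∎
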